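# Cell-Probe Lower Bounds for Principal Component Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen et al. gave a quantum-inspired algorithm for principal component regression on data stored in a sampling structure with fast entry updates. Its runtime is polylogarithmic in the number $n$ of data points and polynomial in the number $d$ of variables, the inverse spectral gap $1/\eta$ and the inverse error $1/\epsilon$. We determine how far the dependence on gap and error can be improved when the data structure may be replaced as well. Our lower bounds are unconditional. They apply to every structure whose updates make polylogarithmically many memory probes, of which $o(\log n/\log\log n)$ are adaptive. For a suitable $d=n^{o(1)}$ and up to factors $n^{o(1)}$, estimating a coefficient takes $\min\{n,(\eta\epsilon)^{-2}\}$ classical probes and $\min\{n,(\eta\epsilon)^{-1}\}$ quantum probes. Sampling with total variation error $\Delta$ takes $\min\{n,\eta^{-2}\Delta^{-1}\}$ classical probes in the worst case. One structure with constant update time attains all three bounds, and allows quantum sampling at a cost polylogarithmic in $1/\Delta$. Hence no classical data structure in this class removes the quantum speedup in precision, which is quadratic for entries and exponential for samples.

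**Keywords:** Principal Component Regression · Quantum Machine Learning · Cell-Probe Complexity

## 1 Introduction

Principal component regression (PCR) fits a response $y\in\mathbb R^n$ using only the $k$ directions of largest variance in a centered data matrix $X\in\mathbb R^{n\times d}$. If $X=\sum_i\sigma_iu_iv_i^T$ is a singular value decomposition, the coefficient vector is
$$\beta=\sum_{i\le k}\frac{\langle u_i,y\rangle}{\sigma_i}\,v_i .$$

Chen et al. [7] showed how to estimate an entry of $\beta$, or sample an index by its squared entry, in time polylogarithmic in $n$. They assume that the data are kept in binary trees of squared norms [14, 28], which take $O(\log nd)$ time to update when an entry changes. Unlike most quantum-inspired algorithms, theirs is allowed time polynomial in $d$.

With that allowance, a different data structure solves the problem exactly.

> **Algorithm 1: Exact PCR under entry updates**
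> 1. Store $X$, $y$, $X^TX$ and $X^Ty$.
> 2. When an entry changes, read its row and correct the $O(d)$ affected products.
> 3. On a query, read the $O(d^2)$ products and compute $\beta$.

What the trees gain over Algorithm 1 is therefore their update time, and what they lose is a polynomial factor in the inverse gap and error. We ask whether every structure with fast updates must suffer this loss, and with which exponents.

### 1.1 Related Work

Tang [28] introduced quantum-inspired algorithms, and later work made them more general and faster [9, 2]. Mande and Shao [20] used communication complexity to prove lower bounds quadratic in the Frobenius norm; see also [22]. Chakrabarti, Herman, Kim and Ozgul [6] recently showed that the quartic dependence is tight, including for sampling from the top principal component. These query bounds concern a fixed sampling oracle. They leave open what other preprocessing can do, and other dynamic structures have been used for such problems [8]. Jiang, Peng and Weinstein [13] proved lower bounds for dynamic regression assuming the online matrix-vector conjecture. Zhao et al. [30] proved unconditional quantum advantages in a different resource, the memory needed to process a data stream.

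Our hard sequence is a variant of Pătraşcu's multiphase problem [24]. For that problem and its inner product version, polynomial cell-probe bounds are known for memoryless updates or non-adaptive queries [4], semi-adaptive queries [17], and very fast queries [10]. Ko [16] proved a bound of $\Omega((\log n/\log\log n)^2)$ without such restrictions. The result closest in form to ours is by Pătraşcu and Thorup [26]: sublogarithmic insertion time forces query time $n^{1-o(1)}$ for dynamic connectivity. All of these concern exact answers. To our knowledge, no earlier cell-probe bound gives the optimal dependence of a regression problem on its gap and error, or separates its quantum and classical query times.

We use cell sampling [23, 19], and we encode information in the positions of updates, as in blocked set disjointness [25]. Lemma 2 is a second-moment form of the gap-Hamming anticoncentration theorem of Chakrabarti and Regev [5]. Testing a sampler through one rare outcome is an idea from [1, 21]. The quantum lower bound uses generalized discrepancy [15, 27].

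### 1.2 Our Methods and Result

We count only accesses to memory cells of $w$ bits, called probes. Informally, an update's probe is *adaptive* if its address is not fixed in advance by the position being updated. The trees of [7] and sparse linear sketches make no adaptive probes. We assume $\sigma_k^2-\sigma_{k+1}^2\ge\eta\|X\|_F^2$, as in [7], and measure the entry error $\epsilon$ in units of $\|y\|/\sigma_k$. Section 3.1 gives the full definitions.

The proof has four steps.

1. Fill some columns with random signs, then add one entry per row in a random further column.
2. Show that the later updates can be replayed from a message that reveals little about either batch.
3. Append a few rows so that one coefficient amplifies an inner product between the batches by about $1/\eta$.
4. Show that little communication cannot reveal this inner product.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Consider a PCR data structure with $w\ge\log n$ whose updates make at most $t$ probes, at most $a$ of them adaptive. Let $\Lambda=(2wt)^{C(a+1)}$. If $d\ge\Lambda$ and $0<\eta,\epsilon,\Delta\le1/C$, its query time is at least $N/\Lambda$, where*

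1. *$N=\min\{n,(\eta\epsilon)^{-2}\}$ for classical entry queries;*
2. *$N=\min\{n,(\eta\epsilon)^{-1}\}$ for quantum entry queries;*
3. *$N=\min\{n,\eta^{-2}\Delta^{-1}\}$ for classical sample queries.*

*This holds even for $k=1$ and $\|X\|_F^2\le3\|X\|^2$.*

**Theorem 2.** *With $w=O(\log nd)$, there is a structure with deterministic $O(1)$-probe updates and the following query times for every $k$, each plus $O(d\log n)$.*

| | Classical | Quantum |
|---|---|---|
| Entry | $O(d\,(\eta\epsilon)^{-2})$ | $O(d^2\log(2d)\,(\eta\epsilon)^{-1})$ |
| Sample | $O(d\,\eta^{-2}\Delta^{-1})$ | $O(d^2\eta^{-1}\log^2\frac{2d}{\eta\Delta})$ |

If $w$ and $t$ are polylogarithmic and $a=o(\log n/\log\log n)$, then $\Lambda=n^{o(1)}$. All exponents in Theorem 1 are then optimal.

For example, fix a small constant $\eta$, a constant bound on $a$ and polylogarithmic bounds on $w$ and $t$. Let $d$ be a sufficiently large power of $\log n$. Sampling with $\Delta=1/n$ takes $\operatorname{polylog}n$ quantum probes. Every classical structure within these bounds needs $n/\operatorname{polylog}n$ probes in the worst case.

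## 2 Preliminaries

We write $x(i)$ for an entry of a vector, $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. For $x\ne0$, let $\mathcal D_x(i)=x(i)^2/\|x\|^2$. Columns are numbered from $0$. Logarithms and entropies are binary, and $z^+=\max\{z,0\}$.

The *deficiency* of a random vector $x\in\{\pm1\}^m$ given $U$ is
$$\operatorname{def}(x\mid U)=m-H(x\mid U)=\mathbb E\,\iota,\qquad \iota=\log\big(2^m\,\mathbb P(x\mid U)\big).$$
We have $\iota\le m$. Since $z\log(1/z)\le1$ on $[0,1]$, the negative part of $\iota$ has mean at most $1$, so
$$\mathbb E\,\iota^+\le\operatorname{def}(x\mid U)+1.\tag{1}$$
A single sign with mean $\gamma$ has deficiency between $\gamma^2/2$ and $\gamma^2$.

We use three facts about quantum computation.

**Fact 1 ([29, 18]).** The acceptance probability of a two-party protocol on inputs $S,T$, with $c$ qubits of communication and no prior entanglement, is a sum of at most $4^c$ products $A(S)B(T)$ with $|A|,|B|\le1$.

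**Fact 2 ([3]).** The real part of the overlap of two states can be estimated to error $\xi$, with failure probability $p$, by $O(\xi^{-1}\log(2/p))$ controlled uses of their preparation unitaries and inverses.

**Fact 3 (threshold pseudoinverse [11]).** Suppose that $A$ is a block of a unitary and has no singular value within $\xi$ of $\varsigma$, where $0<\xi\le\varsigma\le1$. Let $A_{>\varsigma}$ retain the singular values above $\varsigma$. A fixed positive multiple of $\varsigma A_{>\varsigma}^+$ can be implemented as a block, to error $p$, with $O(\xi^{-1}\log\frac2{\xi p})$ uses of the unitary and its inverse.

## 3 Lower Bounds via Cell Sampling

### 3.1 Data Structure

Initially $X$ and $y$ are zero. An *update* sets one entry to an integer of absolute value at most $n^2$.

**Definition 1.** A data structure has $2^w$ cells of $w$ bits and a freely readable random string $r$, which also determines the initial memory. A probe reads one cell and may overwrite it. Other computation is free. The structure has *update time $t$ with $a\le t$ adaptive probes* if each update makes at most $t$ probes, all but $a$ of which lie in a set of at most $t$ addresses determined by $r$ and the updated position.

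A query may use fresh randomness. A quantum query probes the same classical memory in superposition, through $|i,z\rangle\mapsto|i,z\oplus\mathrm{mem}(i)\rangle$. The *query time* $t_q\ge1$ is a worst-case bound on the probes made by a query.

**Definition 2.** An instance $(X,y,k)$ is *admissible* if $X$ and $y$ are nonzero and centered, $\sigma_k^2-\sigma_{k+1}^2\ge\eta\|X\|_F^2$, and $\|\beta\|\ge\|y\|/(2\sigma_k)$. After any fixed update sequence that ends in an admissible instance, we require the following.

1. An *entry query* returns a requested $\beta(l)$ to within $\epsilon\|y\|/\sigma_k$, with probability at least $2/3$.
2. A *sample query* returns an index whose law $\mu_r$ given $r$ satisfies $\mathbb E_r\,d_{TV}(\mu_r,\mathcal D_\beta)\le\Delta$.

Conditioning on $r$ makes repeated queries give nearly independent samples. For deterministic updates, as in [7], this is the usual total variation guarantee.

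### 3.2 Technical Lemmas

Fix a small constant $\delta>0$ and put $p=\delta/(12wt)$. Let $q$ be the least power of $4$ with $\log q\ge(1+2a\log\frac1p)/\delta$, and let
$$b=\lceil20qwt/\delta\rceil,\qquad D=b+q+1.$$
Then $wt/\delta\le D\le(2wt)^{O(a+1)}$. We use only the first $D$ columns.

To *write* a value $z$ in row $i$ will mean two updates: put $qz$ in row $i$ and $-qz$ in row $i+\lfloor n/2\rfloor$. This centers the data and multiplies $X^TX$, $X^Ty$ and $\|y\|^2$ by $2q^2$. It leaves $\beta$, $\|y\|/\sigma_k$ and the relative gap unchanged, so we compute with the written values.

The hard sequence starts with two independent phases on $m$ rows.

- **Phase 1.** Write a uniform matrix $S\in\{\pm1\}^{m\times b}$ in columns $1,\dots,b$.
- **Phase 2.** Choose a uniform $T\in[q]^m$. For each $i$, write $1$ in row $i$, column $b+T(i)$.

Then choose $j\in[b]$ and $s\in\{\pm1\}^q$ independently and uniformly, and set
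$$x=S(\cdot,j),\qquad x'(i)=s(T(i)),\qquad Z=\langle x,x'\rangle .$$
The variable $Z$ is distributed as a sum of $m$ independent uniform signs.

**Lemma 1.** *There is a random variable $U$, containing $r,j,s$, such that:*

1. *$S$ and $T$ are independent given $U$;*
2. *$T$ and $U$ determine the address and the old and new contents of every cell probed in Phase 2;*
3. *$\operatorname{def}(x\mid U)\le\delta m$ and $\operatorname{def}(x'\mid U)\le\delta m$.*

*Proof.* Fix $r$. Let $W$ be the set of cells probed in Phase 1. Let $Q$ be the union of the predetermined address sets of the $2mq$ positions that Phase 2 could update. Let $P$ be the set of cells outside $Q$ probed in Phase 2. Then
$$|W|\le2mbt,\qquad|Q|\le2mqt,\qquad|P|\le2ma.$$
Let $R_0$ contain each address independently with probability $p$, and call its law $\mathbb P_0$. Put $R=R_0\cup P$. Let $M$ consist of $R$ and the contents of $R\cup Q$ after Phase 1, and let $U=(r,M,j,s)$. Property 2 holds because Phase 2 stays inside $R\cup Q$.

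Given any values of $M$ and $T$, try to run Phase 2 on the contents listed in $M$. Set $\phi(M,T)=0$ if the run leaves $R\cup Q$. Otherwise set $\phi(M,T)=p^{-|P|}$, with $P$ taken from this run. If the memory produced by $S$ agrees with $M$, this run follows the true one until it leaves $R\cup Q$. Hence
$$\mathbb P(M\mid S,T)=\mathbb P_0(R)\cdot\mathbf 1[\text{the memory of }S\text{ agrees with }M]\cdot\phi(M,T).$$
This factorization proves property 1. It also bounds the density of $R$ given $S,T$, relative to $\mathbb P_0$, by $p^{-2ma}$. Thus
$$I(S,T;R)\le J:=2ma\log\tfrac1p\le m\log q.$$

Given $R$, we can describe $M$ by the contents of $Q$ and a list of the addresses and contents of $W\cap R$. Therefore
$$I(S;M)\le J+2mqtw+3w(2mbtp+2ma)+1\le\tfrac12\delta mb+10mqtw\le\delta mb.$$
Subadditivity of entropy over the $b$ columns gives $\operatorname{def}(x\mid U)\le\delta m$.

Since $M$ is a function of $(R,S)$, and $S$ is independent of $T$, we have $I(T;M)\le I(T;R\mid S)\le J$. Let $\mu_i$ be the law of $T(i)$ given $M,T(1),\dots,T(i-1)$. It does not depend on $s$. Under this conditioning, the deficiency of $s(T(i))$, averaged over $s$, is at most
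$$\mathbb E_s\Big(\sum_\ell\mu_i(\ell)s(\ell)\Big)^2=\sum_\ell\mu_i(\ell)^2\le\max_\ell\mu_i(\ell)\le\frac{1+\log q-H(\mu_i)}{\log q}.$$
The last step is Fano's inequality. The chain rule now gives
$$\operatorname{def}(x'\mid U)\le(m+J)/\log q\le\delta m.\qquad\square$$

The next two lemmas show that a short classical protocol cannot noticeably reduce the variance of $Z$, even if it accepts rarely.

**Lemma 2.** *For any independent random vectors $x,x'\in\{\pm1\}^m$,*
$$\operatorname{Var}\langle x,x'\rangle\ge m-2\operatorname{def}(x)-2\operatorname{def}(x').$$

*Proof.* Reveal the two vectors in opposite orders:
$$\xi_i=x(i)-\mathbb E[x(i)\mid x(l),\,l<i],\qquad\xi_i'=x'(i)-\mathbb E[x'(i)\mid x'(l),\,l>i].$$
Put $\gamma_i=\mathbb E\xi_i^2$ and $\gamma_i'=\mathbb E\xi_i'^2$, both in $[0,1]$. The products $\xi_i\xi_i'$ are orthogonal, with mean zero and second moments $\gamma_i\gamma_i'$. Moreover,
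$$\mathbb E[\langle x,x'\rangle\xi_i\xi_i']=\sum_l\mathbb E[x(l)\xi_i]\,\mathbb E[x'(l)\xi_i']=\gamma_i\gamma_i',$$
because the first factor vanishes for $l<i$ and the second for $l>i$. Bessel's inequality gives
$$\operatorname{Var}\langle x,x'\rangle\ge\sum_i\gamma_i\gamma_i'\ge m-\sum_i(1-\gamma_i)-\sum_i(1-\gamma_i').$$
Finally, $1-\gamma_i$ is the mean squared conditional bias of $x(i)$. By the chain rule, $\sum_i(1-\gamma_i)\le2\operatorname{def}(x)$, and likewise for $x'$. $\square$

From now on Alice holds $T$, Bob holds $S$, and both know $U$. We write $\alpha=\alpha(S,T,U)$ for a protocol's acceptance probability. The decision is part of the transcript.

**Lemma 3.** *Consider a classical $c$-bit protocol with $\bar\alpha=\mathbb E\alpha>0$. For every $B\ge0$,*
$$\operatorname{Var}(Z\mid\mathrm{accept})\ge m-4\Big(c+\log\tfrac1{\bar\alpha}+B(\delta m+1)+m\,\mathbb E(\alpha/\bar\alpha-B)^+\Big).$$

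*Proof.* A star denotes conditioning on acceptance. The relative entropy of $\mathbb P_*$ from $\mathbb P$ is at most $\log(1/\bar\alpha)$. By (1) and $\iota\le m$,
$$\operatorname{def}_*(x\mid U)=\mathbb E_*\log\frac{\mathbb P_*(x\mid U)}{\mathbb P(x\mid U)}+\mathbb E\Big[\frac\alpha{\bar\alpha}\,\iota\Big]\le\log\tfrac1{\bar\alpha}+B(\delta m+1)+m\,\mathbb E(\alpha/\bar\alpha-B)^+.$$
The same holds for $x'$. Conditioning also on the transcript increases each deficiency by at most $c$. Given $U$ and an accepting transcript, $S$ and $T$ remain independent. Apply Lemma 2 and the law of total variance. $\square$

**Lemma 4.** *There is an event $\mathcal L$ of probability at least $1-20(\delta+1/m)$ such that, for every $c$-qubit protocol and every $\tau\in[\pi/6,\pi/3]$,*
$$\big|\mathbb E[\mathbf 1_{\mathcal L}\,\alpha\,e^{\mathrm i\tau Z}]\big|\le4^c\,2^{-m/10}.$$

*Proof.* Let $\mathcal L$ be the event that $\mathbb P(x\mid U)$ and $\mathbb P(x'\mid U)$ are both at most $2^{-0.9m}$. The probability bound follows from (1) and Markov's inequality.

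Fix $U$ and expand $\alpha$ by Fact 1. By independence, each term contributes a bilinear form in the matrix $(e^{\mathrm i\tau\langle x,x'\rangle})_{x,x'}$. Its two vectors are bounded entrywise by the truncated conditional probabilities, so each has norm at most $2^{-0.45m}$. The matrix is the $m$-th tensor power of a matrix with singular values $2\cos\tau$ and $2\sin\tau$. Its norm is at most $3^{m/2}\le2^{0.8m}$. $\square$

We now turn $Z$ into a regression coefficient. Let $A$ be the $m\times D$ matrix written in the first two phases. Call it *regular* if all off-diagonal entries of $A^TA$ have absolute value at most $D\sqrt m$. By Hoeffding's inequality, this fails with probability at most $2D^2e^{-D^2/2}$, which is below $n^{-6}$ for large $D\ge\log n$.

Below, $\theta$ is a sufficiently small constant, and $O(\theta)$ hides only absolute constants.

**Lemma 5.** *Let $1/D$, $u$ and $\eta$ be positive and sufficiently small in terms of $\theta$, with $u\eta mD^7\le1$. There is an $L\le1/(u\eta)$, depending only on these parameters, for which the following holds.*

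*Given $T,j,s$ and an integer $z$ with $|z|\le D\sqrt m$, one can choose $O(D)$ further updates in $O(D)$ new rows, with integer values of size $O(q\sqrt L)$. If $A$ is regular and $u|Z+z|\le\theta$, the resulting instance with $k=1$ is admissible and satisfies $\|X\|_F^2\le3\|X\|^2$ and $\|y\|/\sigma_1\le L^{-1/2}$. Moreover, both $\sqrt L\,\beta(0)$ and $\beta(0)/\|\beta\|$ have the form*
$$u\big((1+O(\theta))(Z+z)+O(\theta)\big).\tag{2}$$

*Proof. Construction.* Round $1/(2u\sqrt q)$ up to a multiple $g$ of $2/q$. This changes it by a factor $1+O(\theta)$. Let $L$ be the power of $4$ with $g/(24\eta)<L\le g/(6\eta)$. Then $mD^6\le L\le1/(u\eta)$ and $g\le\theta L$.

Write $e_l$ for the coordinate vectors, and set
$$e=e_j,\qquad e'=e_{b+1},\qquad\tilde f=\sqrt q\,e_0+\sum_{\ell=1}^qs(\ell)e_{b+\ell},\qquad f=\tilde f/\sqrt{2q}.$$
The vectors $e$ and $f$ are orthonormal. Let $F$ be the off-diagonal part of $A^TA$ plus $zs(1)(ee'^T+e'e^T)$. Column $0$ of $A$ is zero, and its last $q$ columns have disjoint supports. Hence
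$$Fe_0=0,\qquad e^TFe=f^TFf=0,\qquad f^TFe=\zeta:=(Z+z)/\sqrt{2q}.$$
With $\mu=m+|z|$, we append rows so that the Gram matrix becomes
$$G=\mu I+Lee^T+(L-g)ff^T+F.$$
The difference $G-A^TA$ does not depend on $S$. It is the sum of a nonnegative integer diagonal matrix and the matrices
$$Lee^T,\qquad|z|(e\pm e')(e\pm e')^T,\qquad\tfrac{L-g}{2q}\tilde f\tilde f^T,$$
where the sign is that of $zs(1)$.

We produce $Lee^T$ by one row $\sqrt L\,e^T$ and give this row the response $1$. All other responses are zero. Each remaining term, including each diagonal entry, is the outer product of an integer vector with itself times a nonnegative multiple of $q^{-2}$. By the four-square theorem, four rows with entries in $q^{-1}\mathbb Z$ produce it. In total we write $O(D)$ nonzero values, each of size $O(\sqrt L)$.

*The gap.* Suppose that $A$ is regular and $u|Z+z|\le\theta$. Then $\|F\|\le2D^2\sqrt m$. Put $\rho=\|F\|^2/L\le4/D^2$. We have
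$$\|F\|\le\theta L,\qquad\mu D\le\theta L,\qquad\rho\sqrt q\le\theta,\qquad\rho\le\theta g,\qquad|\zeta|\le2\theta g.$$
Let $\lambda_1\ge\lambda_2$ be the top eigenvalues of $G$. Testing on $e$ gives $\lambda_1\ge\mu+L$. Consider a unit vector orthogonal to $e$ whose component orthogonal to $f$ has length $\tau$. The quadratic form of $G-\mu I$ on it is at most
$$L-g+2\|F\|\tau-(L-g-\|F\|)\tau^2\le L-g+2\rho.$$
By the Courant–Fischer theorem, $\lambda_1-\lambda_2\ge g/2\ge3\eta L$. Since $\operatorname{tr}G\le3L$, both the gap condition and the Frobenius bound hold.

*The eigenvector.* Write the top unit eigenvector as $v=v_ee+v_ff+v_\perp$, with $v_e\ge0$ and $v_\perp$ orthogonal to $e,f$. Put $\nu=\lambda_1-\mu\ge L$. Projecting the eigenvector equation away from $e,f$ gives $\|v_\perp\|\le\|F\|/L\le\theta$. Taking its inner products with $e$, $f$ and $e_0$ gives
$$(\nu-L)v_e=\zeta v_f+O(\rho),\qquad(\nu-L+g)v_f=\zeta v_e+O(\rho),\qquad\nu\,v(0)=(L-g)v_f/\sqrt2.$$
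The second equation shows that $v_f=O(\theta)$, so $v_e=1-O(\theta)$. The first then shows that $\nu-L=O(\theta g)$. Substituting back,
$$v(0)=\frac{(1+O(\theta))\zeta+O(\rho)}{\sqrt2\,g},$$
which has the form (2).

Finally, $\|y\|=1$ and $X^Ty=\sqrt L\,e$, so $\beta=\sqrt L\,v_ev/\lambda_1$. The remaining claims follow from $L\le\lambda_1\le(1+O(\theta))L$. $\square$

## 4 Main Reduction

Algorithm 2 converts a PCR data structure into a communication protocol.

> **Algorithm 2: Protocol from a PCR data structure**
> **Input:** Alice has $T$, Bob has $S$, and both have $U$, a gain $u$ and a shift $z$.
> 1. Bob runs Phase 1.
> 2. Alice replays Phase 2 using Lemma 1.
> 3. Alice performs the updates of Lemma 5.
> 4. Alice runs an entry query for $\beta(0)$ or a sample query, with $k=1$, and announces one bit based on the result.

In steps 3 and 4, Alice asks Bob for each probed cell that she has not changed. For a quantum probe, she sends the two registers to Bob, who probes his memory and returns them. She then XORs in the difference between the old and new contents at the addresses she has changed. The communication, in bits or qubits, is
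$$c=O(w(Dt+t_q))=O(D^2+wt_q).\tag{3}$$

**Theorem 1 (restated).** *Under the hypotheses in Section 1.2, $t_q\ge N/\Lambda$ in each of the three cases.*

*Proof.* Choose $\theta$ small, then $\delta\le\theta^2$ small enough that $D\ge1/\delta$ is large in terms of $\theta$, and finally $C$ large. For entry queries, the median of a constant number of independent copies of the structure fails with probability at most $\theta$. This changes $w,t,a,t_q$ by constant factors, so we may assume that failure probability and $\Lambda\ge D^{20}$.

If $N<\Lambda$, there is nothing to prove. Otherwise we may increase $\eta,\epsilon,\Delta$ within $(0,1/C]$, which only makes the problem easier, until $N$ equals the second term of its minimum. In case 3 this gives $\Delta\ge1/n$.

Let $m$ be the largest power of $4$ with $m\le N/D^{16}$. Then $m\ge D^4/4$, while $\log n\le D$. By (3), it suffices to show that $c=\Omega(m)$. In the three cases we take, respectively,
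$$u=16\epsilon/\sqrt m,\qquad u=4\epsilon,\qquad u=\sqrt{\Delta/(\theta m)}.$$
Each choice satisfies $u\eta mD^7\le1$ and $1/(u\eta)\le n$. Thus Lemma 5 applies, the instance fits in $n$ rows, and its entries are at most $n^2$ in absolute value. Put $Y=Z/\sqrt m$. This variable is symmetric and subgaussian, with $\mathbb EY^2=1$ and $\mathbb EY^4\le3$.

*Case 1: classical entries.* Take $z=0$, and let $\hat\beta$ be the returned estimate. Outside an event of probability $O(\theta)$, the matrix $A$ is regular, $u|Z|\le\theta$, and the query succeeds. In that case (2) gives
$$\Big|\frac{\sqrt L\,\hat\beta}{16\epsilon}-Y\Big|\le\frac1{16}+O(\theta)(1+|Y|).$$
Alice accepts if $|\sqrt L\,\hat\beta|/(16\epsilon)\le3/8$. Outside the exceptional event, she accepts when $|Y|\le1/4$ and rejects when $|Y|\ge1/2$. The central limit theorem gives $\bar\alpha\ge1/10$. By Cauchy–Schwarz,
$$\mathbb E[Y^2\mid\mathrm{accept}]\le\tfrac14+O(\sqrt\theta)\le\tfrac12.$$
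Lemma 3 with $B=10$ forces $c=\Omega(m)$.

*Case 2: quantum entries.* Fix a nonzero smooth function $\chi\ge0$ supported in $[\pi/6,\pi/3]$. For odd integers $\kappa$, let
$$h(\kappa)=\int\chi(\tau)\sin(\kappa\tau)\,d\tau.$$
Integrating by parts twice gives $h(\kappa)=O(\kappa^{-2})$. The identity $\sum_{l=1}^{\ell}\sin((2l-1)\tau)=\sin^2(\ell\tau)/\sin\tau$ and the Riemann–Lebesgue lemma give
$$\sum_{\kappa>0\text{ odd}}h(\kappa)=\int\frac{\chi(\tau)}{2\sin\tau}\,d\tau>0.$$
Scale $\chi$ so that this sum is $1$.

For each odd $z$ with $|z|\le D\sqrt m$, let $\alpha_z$ be the probability that Algorithm 2 with shift $z$ obtains a positive estimate. Since $Z$ is even, we can define
$$\Psi=\sum_z\mathbb E[\mathbf 1_{\mathcal L}\,\alpha_z\,h(Z+z)].$$
With probability $1-O(\theta)$, the matrix $A$ is regular and $|Z|\le D\sqrt m/2$. Fix such $S,T,j,s$. For each odd $\kappa$ with $|\kappa|\le1/\theta$, the shift $z=\kappa-Z$ occurs in the sum, and $u|\kappa|\le\theta$. By (2), $\sqrt L\,\beta(0)$ has the sign of $\kappa$ and absolute value greater than $\epsilon$. Hence $\mathbb E_r\alpha_z$ is within $\theta$ of $\mathbf 1[\kappa>0]$.

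The terms with $|\kappa|>1/\theta$ contribute $O(\theta)$. So do the excluded inputs and the complement of $\mathcal L$, because $\sum_\kappa|h(\kappa)|=O(1)$. Therefore $\Psi\ge1-O(\theta)\ge1/2$.

On the other hand, $h(Z+z)$ is the imaginary part of $\int\chi(\tau)e^{\mathrm i\tau z}e^{\mathrm i\tau Z}d\tau$. Lemma 4 gives
$$\Psi=O\big(D\sqrt m\;4^c\,2^{-m/10}\big),$$
so $c=\Omega(m)$.

*Case 3: classical samples.* Take $z=2\sqrt m$. Alice accepts if the sampled index is $0$. Put $K=u^2m=\Delta/\theta$ and $\psi=(Y+2)^2$.

Let $\mathcal G$ be the event that $A$ is regular and $u|Z+z|\le\theta$. By Hoeffding's inequality, its complement has probability at most $n^{-6}+2e^{-\theta^3/(8\Delta)}\le2\Delta^6$. For every $S,T,j,s$ in $\mathcal G$, Lemma 5 and the sampling guarantee give
$$\mathcal D_\beta(0)=K\big(\psi+O(\theta)(1+\psi)\big),\qquad\mathbb E_r|\alpha-\mathcal D_\beta(0)|\le\theta K.$$
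We use these bounds on $\mathcal G$. On its complement we use $\alpha\le1$ and Cauchy–Schwarz, which gives a contribution $O(\Delta^3/K)$. Together they yield
$$\mathbb E\big[(1+Y^2)\,|\alpha/K-\psi|\big]=O(\theta).\tag{4}$$

Reweighting by $\psi$ lowers the variance of $Y$. Indeed,
$$\mathbb E\psi=5,\qquad\mathbb E[Y\psi]=4,\qquad\mathbb E[Y^2\psi]\le7,$$
so $\mathbb E[(Y-\frac45)^2\psi]\le\frac{19}5$. By (4),
$$\bar\alpha=(5+O(\theta))K\ge\frac1n,\qquad\operatorname{Var}(Y\mid\mathrm{accept})\le\frac{19}{25}+O(\theta).$$
Also, (4) and $\mathbb E\psi^2=O(1)$ give $\mathbb E(\alpha/\bar\alpha-1/\theta)^+=O(\theta)$. Lemma 3 with $B=1/\theta$ therefore gives
$$\operatorname{Var}(Y\mid\mathrm{accept})\ge1-O(\theta)-4c/m.$$
Once more $c=\Omega(m)$. $\square$

When $a=0$, the proof uses only $D=O(wt)$ columns. For non-adaptive updates, the lower bounds thus persist up to update time $\Omega(d/w)$. Algorithm 1 escapes them with update time $O(d)$, so this threshold is tight up to the word size.

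## 5 Matching Algorithms

The upper bounds use standard tools. For the analysis, scale an admissible instance so that $\|X\|_F=\|y\|=1$, and put $G=X^TX$ and $\omega=X^Ty$.

**Lemma 6.** *The PCR vector $\tilde\beta$ computed from $(G+E,\omega+\xi)$, for real symmetric $E$ and real $\xi$, extends holomorphically to complex perturbations with $\|E\|+\|\xi\|<\eta/4$. On this set,*
$$\|\tilde\beta-\beta\|=O\Big(\frac{\|E\|+\|\xi\|}{\eta\sigma_k}\Big).$$

*Proof.* Integrate downward along the line $\operatorname{Re}z=(\sigma_k^2+\sigma_{k+1}^2)/2$ and define
$$\tilde\beta=\frac1{2\pi\mathrm i}\int z^{-1}(z-G-E)^{-1}(\omega+\xi)\,dz.$$
For real symmetric $E$, Weyl's inequality shows that this selects the top $k$ eigenvalues. Put $\varrho=(\eta^2/4+(\operatorname{Im}z)^2)^{1/2}\le|z|$. Then $\|(z-G)^{-1}\|\le1/\varrho$ and $\|(z-G-E)^{-1}\|\le2/\varrho$, so the integral converges uniformly and is holomorphic.

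From $\sigma_i\le|z|^{1/2}+|z-\sigma_i^2|^{1/2}$ and $\|\xi\|\le|z|^{1/2}$ we get $\|(z-G)^{-1}(\omega+\xi)\|\le3|z|^{1/2}/\varrho$. The resolvent identity gives
$$\|\tilde\beta-\beta\|\le\frac{\|\xi\|}{\sigma_k^2}+\int\frac{\|E\|}{|z|^{1/2}\varrho^2}\,|dz|.$$
Now use $|z|\ge\sigma_k^2/2$, $\sigma_k\ge\eta$ and $\int\varrho^{-2}|dz|=2\pi/\eta$. $\square$

*Proof of Theorem 2.* We group entries by magnitude, as in dynamic sampling [12]. Round the absolute value of each nonzero entry up to a power of two, called its *weight*. For each column of $X$, and for $y$, keep one array of row indices per weight. Also store the array lengths, the entries, and each entry's position in its array.

An update removes an index by swapping it with the last one in its array, and appends it to the array for the new weight. This takes $O(1)$ probes. Each query first reads the $O(d\log n)$ lengths.

*Classical queries.* One probe samples an entry of $X$ in proportion to its squared weight. Its row $i$ has probability $p_i\ge\|X(i,\cdot)\|^2/4$, which we compute by reading the row. The estimators
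$$X(i,\cdot)^TX(i,\cdot)/p_i,\qquad X(i,\cdot)^Ty(i)/p_i$$
are unbiased for $G$ and $\omega$, and each has mean squared Frobenius norm at most $4$. Averaging $m$ samples costs $O(dm)$ probes and gives errors $(E,\xi)$ with mean zero and second moment $O(1/m)$. For entries, Lemma 6 and Markov's inequality show that $m=O((\eta\epsilon)^{-2})$ suffices.

For samples, draw from $\mathcal D_{\tilde\beta}$, or output any index if it is undefined. Fix a set $\mathcal J$ of indices. Since $\|\beta\|\ge1/(2\sigma_k)$, Lemma 6 shows that
$$\sum_{l\in\mathcal J}\tilde\beta(l)^2\Big/\sum_l\tilde\beta(l)^2$$
is holomorphic and $O(1)$ on a ball of radius $\Omega(\eta)$. By Cauchy's estimates, its derivative at zero has norm $O(1/\eta)$. On the ball of half the radius, it differs from its linearization by $O((\|E\|+\|\xi\|)^2/\eta^2)$. Outside that ball, the probability of outputting an index in $\mathcal J$ obeys the same bound, because it lies in $[0,1]$. The linear term has mean zero. The total variation error is therefore $O(1/(m\eta^2))$, and $m=O(\eta^{-2}\Delta^{-1})$ suffices.

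*Quantum queries.* Let $\nu_l^2\le4\|X(\cdot,l)\|^2$ be the sum of the squared weights in column $l$. Prepare a superposition over its array positions with amplitudes proportional to the weights. Read the row index, and erase the position using the stored pointer. Then rotate a flag according to the entry and uncompute the entry. With $O(1)$ probes, this gives amplitude $X(i,l)/\nu_l$ on $|i,0\rangle$ and puts the rest on a nonzero flag. The same works for $y$.

If two such states use different nonzero flags, their overlap is $G(l,l')/(\nu_l\nu_{l'})$. Apply Fact 2 to all $O(d^2)$ pairs, with error a small multiple of $\eta\epsilon$. Lemma 6 gives the entry bound.

For samples, first estimate $G$ to error $\eta/8$ with failure probability $\Delta/3$. Let $\varsigma^2$ be the average of the estimated $k$-th and $(k+1)$-st eigenvalues. Then $\varsigma=\Theta(\sigma_k)$ lies in the gap, at distance $\Omega(\eta)$ from every singular value.

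Prepare the column states controlled on $l$, damp them by $\nu_l/\max_{l'}\nu_{l'}$, and project $l$ onto the uniform state. This realizes $X/(\sqrt d\max_l\nu_l)$ as a block of a unitary. Apply Fact 3 to this block and the state for $y$. With $O(\sqrt d\,\eta^{-1}\log\frac{2d}{\eta\Delta})$ probes we obtain a state within $\Delta/3$ of $\beta/\|\beta\|$, with heralded success probability $\Omega(\varsigma^2\|\beta\|^2)=\Omega(1)$. Make $O(\log(2/\Delta))$ attempts and measure the first success. $\square$

## 6 Conclusion

The polynomial dependence on gap and error in the algorithm of Chen et al. is forced by its fast non-adaptive updates. For entries, the best exponents are two classically and one quantumly, even if the trees are replaced by any other structure in our class. For samples, the worst-case classical cost is linear in $1/\Delta$, while the quantum cost is polylogarithmic.

These bounds count probes, assume coherent memory access in the quantum case, and do not optimize the powers of $d$. We make no claim about the expected time of a sampler. Theorem 1 also becomes trivial once updates make on the order of $\log n/\log\log n$ adaptive probes. Extending it to arbitrary polylogarithmic update time would give a polynomial lower bound for an explicit dynamic problem, which is a long-standing open question in cell-probe complexity.
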